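# Linear convergence is optimal for block algorithms for coupled Riccati equations with M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two coupled M-matrix algebraic Riccati equations. We consider all algorithms built from linear combinations, products, inverses and functions of matrices, and from exact solutions of uncoupled Sylvester and M-matrix Riccati equations. No such algorithm converges faster than linearly, uniformly in the matrix order. In the worst case over all orders, componentwise relative accuracy $\varepsilon$ costs $\Theta(\kappa\log(1/\varepsilon))$ of these operations, where $\kappa$ is a componentwise condition number. The coupled form of the Ivanov–Baeva iteration attains this bound. We also prove that deciding whether a nonnegative solution exists is PosSLP-hard, and that every polynomial criterion for its existence has exponential degree.

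**MSC:** 15A24, 65F45, 68Q17.

**keywords:** M-matrix, coupled Riccati equations, doubling algorithm, convergence rate, lower bound, nonnegative solution.

## 1 Introduction

Nonsymmetric algebraic Riccati equations occur in transport theory and in Markov models, and coupled Riccati equations govern the control of jump linear systems [7]. The system considered here is

$$\mathcal R_i(X):=X_iC_iX_i-X_iD_i-A_iX_i+B_i+\sum_{j\ne i}e_{ij}X_j=0,\qquad i=1,\dots,s,\tag{1}$$

where $X=(X_1,\dots,X_s)$ and all matrices are real of order $m$. We call (1) an *M-system* if $e_{ij}\ge0$ and every
$$K_i=\begin{pmatrix}D_i&-C_i\\-B_i&A_i\end{pmatrix}$$
is a nonsingular M-matrix. One seeks the minimal nonnegative solution $\tilde X$.

For $s=1$ this solution exists, and it comes from an invariant subspace of $H=\mathrm{diag}(I,-I)K_1$ [10]. Bai, Guo and Xu [2] compute it by an alternately linearized iteration. Guan [9] and Ivanov and Baeva [14] make the steps cheaper by using fixed and triangular coefficient matrices. These methods converge linearly, whereas the doubling algorithm [11] converges quadratically with a bounded number of matrix operations per step.

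Part of the convergence proof in [14] is written with the coupling terms of (1), and the iteration of [14] does extend to $s\ge2$. Let $A_i=L_i-U_i$, where $L_i$ is the lower triangular part of $A_i$. Let $\gamma$ be the largest diagonal entry of all $A_i,D_i$. Starting from $X^{(0)}=0$, the scheme is

$$\begin{aligned}
Y_i^{(k)}(\gamma I+D_i)&=(\gamma I-A_i+X_i^{(k)}C_i)X_i^{(k)}+B_i+\textstyle\sum_{j\ne i}e_{ij}X_j^{(k)},\\
(\gamma I+L_i)X_i^{(k+1)}&=Y_i^{(k)}(\gamma I-D_i+C_iY_i^{(k)})+U_iY_i^{(k)}+B_i+\textstyle\sum_{j\ne i}e_{ij}Y_j^{(k)}.
\end{aligned}\tag{2}$$

Related iterations for (1) are studied in [13, 18]. The usual hypothesis is that some $\hat X\ge0$ satisfies $\mathcal R(\hat X)\le0$. Newton's method converges faster, but each step is a linear system of order $sm^2$. The doubling transformation for stochastic Riccati equations in [12] acts on matrices of growing order.

This leaves two questions. Is there a doubling algorithm for coupled equations, or any other way to beat (2) with operations on matrices of order $O(m)$? Can the hypothesis on $\hat X$ be replaced by an equivalent M-matrix or stability test? We obtain negative answers already for $s=2$, in the following sense.

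* There is a well-conditioned system of order $O(t^5)$ on which any $t$ *block steps* give only $O(t)$ correct digits, even if all scalar parameters are chosen with knowledge of the solution. For parameters fixed in advance, order $40t+2$ suffices (Theorem 2). Block steps cover products, inverses, matrix functions, and uncoupled Sylvester and M-matrix Riccati solves.
* For componentwise relative accuracy, and in the worst case over all orders, (2) is optimal among block algorithms up to an absolute constant. This holds jointly in the accuracy and the condition number (Theorems 1 and 3).
* The linear barrier also holds for the symmetric equations of jump systems, for algorithms using products, inverses and transposes. Here the test system has order exponential in $t$ (Theorem 4).
* Solvability is PosSLP-hard, and a criterion given by polynomial sign conditions needs degree at least $2^{\lfloor m/19\rfloor}$ (Theorem 5).

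Theorems 2–4 count operations on whole matrices. They do not restrict algorithms that work entry by entry or that form Kronecker products.

The lower bounds use Nisan's rank method [15]. The spanning-set count in Lemma 1 is close to the one that Shastri and Willumsgaard [16] use for exact computation of the palindrome polynomial by noncommutative circuits. Here it must also cover matrix functions and be combined with estimates for approximate solutions. The passage to a single test system is a robust hitting-set argument; compare [6]. PosSLP-hardness is known for general monotone polynomial systems and for tree-like Markov models [4, 5]. System (1) has only scalar coupling and needs a different construction.

Inequalities and absolute values of matrices and tuples are entrywise. The symbol $\succeq$ denotes the positive semidefinite order, $\|\cdot\|$ is the spectral norm, and $\mathbf e_j$ is a coordinate vector. A nonsingular M-matrix is a matrix $\alpha I-N$ with $N\ge0$ and $\alpha>\rho(N)$.

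## 2 The iterative method and its properties

Put $\Phi(X)=X+\mathcal R(X)/(2\gamma)$, so that
$$2\gamma\,\Phi_i(X)=B_i+(\gamma I-A_i)X_i+X_i(\gamma I-D_i)+X_iC_iX_i+\sum_{j\ne i}e_{ij}X_j .$$
This polynomial map has nonnegative coefficients. Hence the sequence $S^{(0)}=0$, $S^{(k+1)}=\Phi(S^{(k)})$ increases, and it stays below every $\hat X\ge0$ with $\mathcal R(\hat X)\le0$. If such an $\hat X$ exists, the limit is $\tilde X$.

Let $\mathcal T=\Phi'(\tilde X)$. We say that the system has *condition number at most* $\kappa\ge1$ if
$$\sum_{l\ge0}\mathcal T^l\tilde X\le\kappa\tilde X.\tag{3}$$
When $\rho(\mathcal T)<1$, the left side is the derivative of the minimal fixed point of $(1+\delta)\Phi$ at $\delta=0$. Thus $\kappa$ measures componentwise relative sensitivity, in the spirit of [17]. The following estimate uses the standard monotonicity argument.

**Theorem 1** *Let an M-system have a minimal nonnegative solution and condition number at most $\kappa$. Then the iterates (2) satisfy*
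$$0\le\tilde X-X^{(k)}\le2^{-\lfloor k/\lceil\kappa\rceil\rfloor}\,\tilde X .$$

**Proof.** Both $(\gamma I+D_i)^{-1}$ and $(\gamma I+L_i)^{-1}$ are at least $I/(2\gamma)$. By (2), the two half-steps preserve the order on nonnegative tuples. They can be written as
$$X_i\mapsto X_i+\mathcal R_i(X)(\gamma I+D_i)^{-1},\qquad X_i\mapsto X_i+(\gamma I+L_i)^{-1}\mathcal R_i(X).$$
Each fixes $\tilde X$. Since $\mathcal R(S^{(k)})\ge0$, each maps $S^{(k)}$ to a tuple that is at least $S^{(k+1)}$. By induction, $S^{(2k)}\le X^{(k)}\le\tilde X$.

The errors $\Delta_k=\tilde X-S^{(k)}$ decrease, and $\Delta_{k+1}\le\mathcal T\Delta_k$ because $0\le S^{(k)}\le\tilde X$. If $\Delta_j\le\alpha\tilde X$, then
$$(k+1)\Delta_{j+k}\le\sum_{l=0}^k\Delta_{j+l}\le\alpha\sum_{l=0}^k\mathcal T^l\tilde X\le\alpha\kappa\tilde X .$$
So $2\lceil\kappa\rceil$ applications of $\Phi$ halve the bound $\alpha$. Since $\Delta_0=\tilde X$, the estimate follows. ∎

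## 3 Algorithms

We now define the algorithms with which (2) is compared.

**Definition.** A *block program of length $t$* works as follows.

1. The identity, the coefficient matrices and their triangular parts are *available*. Every complex linear combination of available matrices is available at no cost.
2. A *step* forms a $2\times2$ block matrix $M$ from available matrices and evaluates $\varphi(M)$, where $\varphi$ is a polynomial of any degree. The four blocks of $\varphi(M)$ become available.
3. After $t$ steps, the program returns available matrices $X_1^{\rm out},\dots,X_s^{\rm out}$.

Every primary function of a given matrix is a polynomial in that matrix. So on a given system, one step can produce an inverse, an exponential, a square root or a spectral projector. In particular:

* A product $\alpha\beta$ is a block of the square of $\left(\begin{smallmatrix}0&\alpha\\ \beta&0\end{smallmatrix}\right)$.
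* A uniquely solvable equation $\alpha Y+Y\beta=\xi$ takes one step, since $\left(\begin{smallmatrix}I&Y\\0&0\end{smallmatrix}\right)$ is a spectral projector of $\left(\begin{smallmatrix}\alpha&\xi\\0&-\beta\end{smallmatrix}\right)$.
* One Riccati equation with a nonsingular M-matrix takes three steps. Its minimal solution is $\Pi_{21}\Pi_{11}^{-1}$, where $\Pi$ is the spectral projector of $H$ for the right half-plane.

Thus a run of an alternating or doubling method is a block program. So is a run of a method that solves the equations one at a time, with or without Krylov or Anderson acceleration. For $s=2$, Theorem 1 gives componentwise relative error $\varepsilon\le\frac12$ in $O(\kappa\log(1/\varepsilon))$ steps.

We shall run programs on systems with $s=2$, $e_{12}=e_{21}=\eta\in(0,1]$, and
$$A_i=2I-\begin{pmatrix}P_i&0\\0&0\end{pmatrix},\quad D_i=2I-\begin{pmatrix}0&0\\0&Q_i\end{pmatrix},\quad B_i=\begin{pmatrix}0&F_i\\0&0\end{pmatrix},\quad C_i=0.\tag{4}$$
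Here $P_i,Q_i,F_i\ge0$, the $P_i$ are strictly lower triangular, and the $Q_i$ are strictly upper triangular. These are M-systems. The triangular parts of a coefficient are combinations of $I$ and that coefficient, so they add nothing.

After the indices of the first block are reversed, every available matrix is upper triangular with a constant diagonal that depends only on the program. Hence each step matrix $M$ has the same characteristic polynomial for all systems (4) of a given order. It follows that a method with fixed scalars and fixed matrix functions is a single block program on all these systems.

For words $u=u_1\dots u_a$ and $v=v_1\dots v_b$ over $\{1,2\}$, put $P_u=P_{u_a}\cdots P_{u_1}$ and $Q_v=Q_{v_1}\cdots Q_{v_b}$. Run a program with $P_i,Q_i,F_i$ treated as noncommuting symbols. The upper right block, or *corner*, of $X_2^{\rm out}$ is then a finite sum
$$\sum_{u,v}f(u,v)P_uF_1Q_v+\sum_{u,v}f'(u,v)P_uF_2Q_v,\tag{5}$$
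whose coefficients depend only on the program.

**Lemma 1** *For a program of length $t$, the matrix $(f(u,v))_{|u|,|v|\le d}$ has rank at most $2^{d/16+8t}$.*

**Proof.** Let $\mathcal J$ be the ideal of polynomials in $P_1,P_2$ without constant term. We maintain a list of polynomials $p$, each with a level $\ell(p)$ such that $p\in\mathcal J^{\ell(p)}$. The list has the following property: in the corner of any available matrix, the part containing $F_1$ is a sum of terms $pF_1r(Q_1,Q_2)$ with $p$ in the list. Initially the list consists of $1$, with level $0$.

Consider a step. After a permutation of blocks,
$$M=\begin{pmatrix}M'&\Xi\\0&M''\end{pmatrix},$$
where $M'$ and $M''$ are $2\times2$ matrices of polynomials in the $P_i$ and in the $Q_i$, respectively. The entries of $\Xi$ are old corners. The new corners are the entries of a linear combination of the matrices $M'^a\,\Xi\,M''^b$.

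Let $\chi$ be the characteristic polynomial of the constant term of $M'$. By the Cayley–Hamilton theorem, the entries of $\chi(M')$ lie in $\mathcal J$. Since $\chi$ has degree two, every power of $M'$ is a combination of the matrices $\chi(M')^k$ and $M'\chi(M')^k$, $k\ge0$. For each $k$ these two matrices have eight entries, all in $\mathcal J^k$.

Replace each $p$ by all products $qp$, where $q$ is one of these entries, and give $qp$ the level $k+\ell(p)$. The new list contains the old one and has the required property. For $0<\zeta<1$, the sum $\sum_p\zeta^{\ell(p)}$ is multiplied by $8/(1-\zeta)$.

After $t$ steps, at most $\zeta^{-d}(8/(1-\zeta))^t$ members have level at most $d$. The other members contain no word of length at most $d$, so this number bounds the rank. Take $\zeta=2^{-1/16}$, for which $8/(1-\zeta)<2^8$. ∎

## 4 Test examples and lower bounds

**Example 1.** Let $n\ge2$ be even, $d=2n$, and $x,y\in[0,1]^d$. With indices $0,\dots,d$, put
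$$P_1(x)=\sum_{j=1}^dx_j\mathbf e_j\mathbf e_{j-1}^T,\qquad P_2(x)=\sum_{j=1}^d(1-x_j)\mathbf e_j\mathbf e_{j-1}^T.$$
In (4) take $P_i=P_i(x)$, $Q_i=P_i(y)^T$ and $(F_1,F_2)=F^0:=(\mathbf e_0\mathbf e_0^T,0)$.

This system has order $4n+2$ and $\gamma=2$. The map $\Phi$ is a contraction with factor $3/4$ in the maximum-entry norm. We call any system with this last property *well conditioned*.

The solution vanishes outside its corners $Y_1,Y_2$, which satisfy
$$4Y_i=F_i+P_iY_i+Y_iQ_i+\eta Y_{3-i}.\tag{6}$$
Iterating (6) with $F_2=0$ gives $Y_2=\sum c(u,v)P_uF_1Q_v$, with coefficients that depend only on $\eta$.

Suppose that $x,y$ are 0–1 vectors whose initial segments spell $u,v$, where the value $1$ stands for the letter 1 and the value $0$ for the letter 2. Then the corner entries in position $(|u|,|v|)$ of $\tilde X_2$ and $X_2^{\rm out}$ are $c(u,v)$ and $f(u,v)$.

Let $\mathcal W_n$ be the set of the $2^n$ words $1^{a_1}2^{a_2}\cdots1^{a_{n-1}}2^{a_n}$ with all $a_j\in\{1,2\}$.

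**Lemma 2** *On $\mathcal W_n\times\mathcal W_n$ we have*
$$c=\sum_{r\ge n,\ r\text{ even}}\eta^{r-1}c^{(r)},$$
*where the matrices $c^{(r)}$ are nonnegative, positive semidefinite and independent of $\eta$, and*
$$c^{(n)}=G^{\otimes n},\qquad G=2^{-9}\begin{pmatrix}16&6\\6&3\end{pmatrix}.$$
*In particular, $c\succeq2^{-10n}I$ when $\eta=1$.*

**Proof.** The equation $4Y-P_iY-YQ_i=F$ has the solution
$$\mathcal H_i(F)=\sum_{a,b\ge0}g_{ab}P_i^aFQ_i^b,\qquad g_{ab}=\binom{a+b}a4^{-a-b-1}=\int_0^\infty e^{-4\tau}\frac{\tau^a}{a!}\frac{\tau^b}{b!}\,d\tau .$$
By (6), $Y_2=\sum_{r=2,4,\dots}\eta^{r-1}(\mathcal H_2\mathcal H_1)^{r/2}(F_1)$. Hence $c^{(r)}(u,v)$ is the sum of $\prod_jg_{a_jb_j}$ over all representations $u=1^{a_1}2^{a_2}\cdots2^{a_r}$ and $v=1^{b_1}2^{b_2}\cdots2^{b_r}$ with nonnegative exponents. The integral formula shows that $c^{(r)}$ is a Gram matrix.

A word of $\mathcal W_n$ has no such representation for $r<n$ and exactly one for $r=n$. This gives $c^{(n)}=G^{\otimes n}$ with $G=(g_{ab})_{a,b=1}^2$. Finally, $\lambda_{\min}(G)\ge\det G/\operatorname{tr}G=2^{-9}\cdot\frac{12}{19}>2^{-10}$. ∎

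To treat all programs at once we use two published facts.

* (F1) Let $\Psi(\pi,z)$ be a real polynomial of degree at most $\delta\ge2$. The sets $\{z:\Psi(\pi,z)>0\}$, $\pi\in\mathbf R^p$, form a family of Vapnik–Chervonenkis (VC) dimension $O(p\log\delta)$ [8].
* (F2) If such a family has VC dimension at most $\nu\ge1$, and each member has measure at least $1/2$ for a fixed probability measure, then some set of $O(\nu)$ points meets every member. This is the $\varepsilon$-net theorem [3].

**Theorem 2** *Let $t\ge1$.*

(i) *For every block program of length $t$ there is a well-conditioned M-system of two equations, of order $40t+2$, on which some entry of $X_2^{\rm out}-\tilde X_2$ has modulus at least $2^{-110t}$.*

(ii) *There is one well-conditioned M-system of two equations, of order $O(t^5)$, on which every block program of length $t$ has an error of at least $2^{-350t}$ in some entry.*

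*In both cases all coefficients have entries of modulus at most $2$, and the solution has entries in $[0,1]$.*

**Proof.** Use Example 1 with $\eta=1$ and $n=10t$. The bounds on the entries follow from (4) and (6).

(i) By Lemma 1, the restriction of $f$ to $\mathcal W_n\times\mathcal W_n$ has rank at most $2^{n/8+8t}<2^n$. Applying $c-f$ to a null vector of $f$ and using Lemma 2, we get $\|c-f\|\ge2^{-10n}$. Thus $|c(u,v)-f(u,v)|\ge2^{-11n}$ for some $u,v\in\mathcal W_n$. Choose $x,y$ that spell these words.

(ii) Fix a program, and let $h_{ab}(x,y)$ be the entries of the corner of $X_2^{\rm out}-\tilde X_2$. By (5), each is affine in each of the $40t$ variables separately. By (i), one of them, say $h$, has maximum modulus $h^*\ge2^{-110t}$ on the cube. This maximum is attained at a vertex.

Every complex affine function $\ell$ satisfies
$$\int_0^1\ln|\ell(\tau)|\,d\tau\ge\ln\max(|\ell(0)|,|\ell(1)|)-2.\tag{7}$$
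Indeed, by symmetry and scaling we may assume $\ell(\tau)=1-\lambda\tau$ with $|1-\lambda|\le1$. Then $|\ell(\tau)|\ge|1-\sigma\tau|$, where $\sigma=\operatorname{Re}\lambda\in[0,2]$. The integral is at least $-1$ if $\sigma\le1$. Otherwise it is at least $\sigma^{-1}\int_0^2\ln|1-\tau|\,d\tau\ge-2$.

Apply (7) to one variable at a time, moving to the maximizing vertex. For uniformly distributed $(x,y)$, the nonnegative quantity $\ln(h^*/|h|)$ then has mean at most $80t$. By Markov's inequality, $|h|\ge e^{-160t}h^*>2^{-350t}$ with probability at least $1/2$. So the set
$$\Big\{(x,y):\ \sum_{a,b}|h_{ab}(x,y)|^2>(d+1)^2\,2^{-700t}\Big\}\tag{8}$$
has measure at least $1/2$, because $e^{-160t}2^{-110t}>2^{-341t}$ and $d+1=20t+1\le2^{9t}$.

Now let the program vary. Each polynomial $\varphi$ may be reduced modulo the characteristic polynomial of its step matrix, which does not depend on $x,y$. We may therefore assume $\deg\varphi<4(d+1)$. A program is then described by $O(t^2)$ real parameters. Each step multiplies the degree in these parameters by $O(t)$, so (8) is defined by a polynomial of degree $(2t)^{O(t)}$.

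By (F1) and (F2), some $O(t^3\log(2t))$ points $(x,y)$ meet all the sets (8). Take the direct sum of the corresponding systems. It is well conditioned and has order $O(t^5)$. Any program acts on the summands separately. On a summand whose point lies in (8), one of the $(d+1)^2$ errors $|h_{ab}|$ exceeds $2^{-350t}$. ∎

In part (ii) the system is chosen before the program. The bound therefore covers every rule for choosing shifts, relaxation parameters or matrix functions from the data. In particular, no iteration with a bounded number of block steps per cycle has a superlinear error bound independent of $m$ on these systems.

The next theorem determines the dependence on the condition number.

**Theorem 3** *Let $\kappa\ge16$ and $0<\varepsilon<1/12$. There is a finite family of M-systems of two equations, each of order at most $\kappa\ln(1/\varepsilon)+2$ and with condition number at most $\kappa$, that has the following property. If a block program of length $t$ achieves $|X_2^{\rm out}-\tilde X_2|\le\varepsilon\tilde X_2$ on every member, then*
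$$t\ge\frac{\kappa}{1536}\ln\frac1{12\varepsilon}-1.\tag{9}$$
*The direct sum of the family is one M-system with condition number at most $\kappa$ on which every program with this accuracy satisfies (9).*

**Proof.** Put $\theta=1-2/\kappa\ge7/8$. Let $n$ be the largest even integer with $\theta^{-5n}\le1/(12\varepsilon)$. Since $2/\kappa\le\ln(1/\theta)\le2.4/\kappa$,
$$\frac\kappa{12}\ln\frac1{12\varepsilon}-2\le n\le\frac\kappa{10}\ln\frac1\varepsilon .\tag{10}$$
If $n=0$, then (9) is trivial, so assume $n\ge2$.

For $u,v\in\mathcal W_n$, take Example 1 with $x,y$ spelling $u,v$. The value of $\eta$ is common to all these systems and is chosen below. We shall change the right-hand side $F=(F_1,F_2)$. Let $\mathcal T$ act on pairs of corners, and put
$$\mathcal G=\sum_{l\ge0}\mathcal T^l,\qquad Z=\sum_{l\ge0}\theta^{-l}\mathcal T^lF^0 .$$
Both series converge because $\theta>3/4$. The solution for a right-hand side $F$ has corners $\frac14\mathcal GF$.

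We have $\mathcal TZ\le\theta Z$, hence $\mathcal GZ\le\frac\kappa2Z$. Also $\mathcal GF^0\le Z$. The family consists of the two systems
$$F=Z\qquad\text{and}\qquad F=Z+\tfrac\kappa2F^0$$
for each pair $u,v$. Both satisfy $\mathcal GF\le\kappa Z\le\kappa F$. Applying $\frac14\mathcal G$ to this inequality gives (3).

Suppose that the program is accurate on both systems. Its errors in the second corner are bounded by the second components of $\varepsilon\kappa Z/8$ and $\varepsilon\kappa Z/4$, respectively. By (5), the error is linear in $F$. Subtracting the two errors and dividing by $\kappa/2$, we obtain
$$|f(u,v)-c(u,v)|\le3\varepsilon\,z(u,v),\tag{11}$$
where $z(u,v)$ is the entry in position $(|u|,|v|)$ of the second component of $Z/4$.

Each application of $\mathcal T$ contributes one factor $P_i$, $Q_i$ or $\eta$. Therefore
$$z(u,v)=\sum_{r\ge n,\ r\text{ even}}\theta^{-(|u|+|v|+r-1)}\eta^{r-1}c^{(r)}(u,v).$$
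As $\eta\to0$, Lemma 2 shows that $\eta^{1-n}c\to G^{\otimes n}$, and that the limit of $3\varepsilon\eta^{1-n}z$ is at most $3\varepsilon\theta^{-5n}G^{\otimes n}\le\frac14G^{\otimes n}$. All entries of $G$ are positive. So we can fix $\eta>0$, independently of the program, such that (11) implies
$$|\eta^{1-n}f-G^{\otimes n}|\le\tfrac12G^{\otimes n}\quad\text{on }\mathcal W_n\times\mathcal W_n .$$

Scale rows and columns symmetrically so that $G$ has unit diagonal. Its off-diagonal entries become $\sqrt3/2$. Let $\bar f$ be the correspondingly scaled matrix $\eta^{1-n}f$. Then $|\operatorname{tr}\bar f|\ge2^{n-1}$ and $\|\bar f\|_F^2\le\frac94(7/2)^n$. Hence
$$\operatorname{rank}\bar f\ge\frac{|\operatorname{tr}\bar f|^2}{\|\bar f\|_F^2}\ge\frac19\Big(\frac87\Big)^n .$$
Lemma 1 bounds this rank by $2^{n/8+8t}$. Since $\log_2(8/7)>3/16$, we get $t\ge n/128-1/2$, and (10) gives (9). The last assertion holds because programs, minimal solutions and (3) all respect direct sums. ∎

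By Theorems 1 and 3, the worst-case cost for two equations is $\Theta(\kappa\log(1/\varepsilon))$ block steps for large $\kappa$ and small $\varepsilon$. Exact solvers for the individual equations can save only a constant factor over (2).

The equations of jump linear systems are symmetric, and algorithms for them may use transposes. Lemma 2 applies to them as well.

**Theorem 4** *For each $t\ge1$ there is a well-conditioned M-system of two equations, of order less than $2^{4t+2}$, with $D_i=A_i^T$, $B_i\succeq0$ and $C_i=0$, that has the following property. Every matrix obtained from $I$ and the coefficients by linear combinations, transpositions, and at most $t$ products or inversions differs from $\tilde X_2$ by at least $2^{-20t-1}$ in the spectral norm.*

**Proof.** Let $n=2t$, and index the coordinates by the words of length at most $2n$. Put $P_i\mathbf e_u=\mathbf e_{ui}$ if $|u|<2n$, and $P_i\mathbf e_u=0$ otherwise. Take $A_i=2I-P_i$, $D_i=A_i^T$, $B_2=C_i=0$ and $e_{12}=e_{21}=1$. Form the direct sum of the two systems with $B_1=\mathbf e_\emptyset\mathbf e_\emptyset^T$ and $B_1=2\mathbf e_\emptyset\mathbf e_\emptyset^T$. By (6), the difference of the two diagonal blocks of $\tilde X_2$ is the matrix $(c(u,v))$.

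Every computed matrix has the form $\alpha\oplus\alpha'$. Let $\mathcal V$ be the sum of the column and row spaces of all differences $\alpha'-\alpha$ obtained so far. Initially $\dim\mathcal V=1$. Linear combinations and transpositions do not enlarge $\mathcal V$. The identities
$$\alpha'\beta'-\alpha\beta=(\alpha'-\alpha)\beta'+\alpha(\beta'-\beta),\qquad\alpha'^{-1}-\alpha^{-1}=-\alpha'^{-1}(\alpha'-\alpha)\alpha^{-1}$$
show that a product or an inversion at most triples its dimension.

So the two blocks of the output differ by a matrix of rank at most $3^t<2^n$. By Lemma 2, that matrix is at distance at least $2^{-10n}$ from $(c(u,v))$. One of the two blocks carries at least half of this error. ∎

## 5 Existence of the minimal solution

We turn to the second question, where the quadratic term is essential. The idea is to simulate a computation by a system with coefficients of both signs, and then to make it an M-system by a change of basis.

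A *quadratic scheme of length $N$* is a list of forms $q_j(z_0,\dots,z_{j-1})$, $j=1,\dots,N$, each a sum of one or two terms $\pm z_kz_l$.

**Lemma 3** *Let a quadratic scheme of length $N$ be given, let $m\ge19N$, and put $\mu=10^{-3}m^{-2}$. There are a number $\beta>0$ and an M-system of two equations of order $m$, depending affinely on $z_0\in[-\mu,\mu]$ and $\lambda\in[\frac1{13},\frac1{11}]$, with the following property. Define $z_j=\beta q_j(z_0,\dots,z_{j-1})$. Then the system has a nonnegative solution if and only if*
$$\lambda+\tfrac95z_N\le\tfrac1{12}.\tag{12}$$
*The system has $e_{12}=e_{21}=1$ and $B_2=C_2=0$, and $K_1,K_2$ are strictly diagonally dominant. If $m$ is a power of $4$ and $z_0,\lambda$ are rational, then the system is rational and can be constructed in time polynomial in $m$ and the bit length of $z_0,\lambda$.*

**Proof.** *Step 1: a weighted graph.* For each $j\ge1$ take two vertices $\alpha_j^1$ and $\omega_j^1$. For each term $\pm z_kz_l$ of $q_j$, join them by a directed path with three new interior vertices and edge weights
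$$\pm\mu,\quad z_k,\quad z_l,\quad\mu .$$
An edge with weight $z_k$, $k\ge1$, is called a *variable edge*. Add a separate vertex $0$, and regard a loop at $0$ as one more variable edge, with weight $z_N$.

Number the variable edges that carry $z_j$ from $1$ to $n_j$. If $n_j\ge2$, attach two paths with all weights equal to $\mu$:
$$\alpha_j^{n_j}\to\dots\to\alpha_j^1,\qquad\omega_j^1\to\dots\to\omega_j^{n_j}.$$
Since $\sum n_j\le4N+1$, there are at most $19N$ vertices. Add isolated vertices to reach $m$.

Let $E=\mathbf e_0\mathbf e_0^T$, and let $W$ be the weighted adjacency matrix without the loop. Write $W=W_0+W_1$, where $W_1$ contains the variable edges. Then $W_0$ is affine in $z_0$ and does not involve $z_1,\dots,z_N$. The matrix $W$ is nilpotent. With the Catalan numbers $\mathrm{Cat}_k$, put
$$V=\sum_{k\ge1}\mathrm{Cat}_{k-1}\,\mu^{k-1}W^k .$$
Then
$$V=W+\mu V^2,\qquad EV=VE=0 .$$

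Every path from $\alpha_j^a$ to $\omega_j^b$ has $a+b+2$ edges. So the corresponding entry of $V$ is $(\Gamma_j)_{ab}\,q_j(z)$, where
$$(\Gamma_j)_{ab}=\mathrm{Cat}_{a+b+1}\,\mu^{2a+2b+1},\qquad1\le a,b\le n_j .$$
The Catalan numbers are the moments of a positive density on $(0,4)$, so $\Gamma_j$ is positive definite. There is no path between parts with different indices $j$.

*Step 2: copying the values.* Define matrices $P$ and $Q$ as follows, with all other entries zero.

* If $p$ is the tail of the $a$-th variable edge carrying $z_j$, the entry of $P$ in position $(p,\alpha_j^a)$ is $\mu$.
* If $p'$ is the head of that edge, the entry of $Q$ in position $(\omega_j^b,p')$ is $\frac{\beta}{2\mu}(\Gamma_j^{-1})_{ba}$, for $1\le b\le n_j$.

Let $\beta\le1$ be the largest power of $1/2$ for which all entries of $Q$ have modulus at most $\mu$. It does not depend on $z_0$ or $\lambda$. By induction, $|z_j|\le\mu$ for all $j$.

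Different variable edges have different tails and different heads, and none of these vertices is an $\alpha_j^a$ or an $\omega_j^b$. Therefore
$$P^2=Q^2=PE=EQ=0,\qquad2PVQ=W_1+z_NE.\tag{13}$$
In particular, $PW_1=W_1Q=0$.

*Step 3: the equations.* Put $\bar P=(I+\frac15E)P$ and $\bar Q=Q(I+\frac15E)$. Take $e_{12}=e_{21}=1$, $B_2=C_2=0$, and
$$\begin{aligned}
A_1&=I-\tfrac16E+\bar P,&D_1&=I-\tfrac16E+\bar Q,\\
B_1&=\lambda E+W_0,&C_1&=\tfrac1{12}E+\mu(I-E),\\
A_2&=\tfrac12I-\tfrac16E-P,&D_2&=\tfrac12I-\tfrac16E-Q.
\end{aligned}$$
For real $x$ define
$$X_1(x)=xE+V,\qquad X_2(x)=V+\bar PV+V\bar Q+W_1+\big(\tfrac32x+\tfrac95z_N\big)E .$$

Let $\mathcal A(Y)=A_2Y+YD_2$. From (13) and $(I-\frac16E)(I+\frac15E)=I$ we get
$$\mathcal A(V)=V-PV-VQ,\qquad\mathcal A(W_1)=W_1,\qquad\mathcal A(E)=\tfrac23E,$$
$$\mathcal A(\bar PV)=PV-\tfrac12W_1-\tfrac35z_NE,\qquad\mathcal A(V\bar Q)=VQ-\tfrac12W_1-\tfrac35z_NE .$$
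Thus $\mathcal A(X_2(x))=X_1(x)$. In the first equation the terms $\bar PV$ and $V\bar Q$ cancel, and $\mu V^2-V+W=0$. We obtain
$$\mathcal R_2(X(x))=0,\qquad\mathcal R_1(X(x))=\Big(\frac{(x-1)^2}{12}+\lambda+\frac95z_N-\frac1{12}\Big)E.\tag{14}$$

*Step 4: positivity.* Replace every matrix $Y$ above by $OYO^T$, where $O$ is orthogonal and all entries of $O\mathbf e_0$ equal $m^{-1/2}$. We keep the same names. The identities (14) remain true, and every entry of $E$ is now $1/m$.

The matrices $P,Q,\bar P,\bar Q,W_0,V$ and $\mu(I-E)$ have norm at most $0.002/m$, and so their entries obey the same bound. It follows that
$$I-A_1,\quad I-D_1,\quad\tfrac12I-A_2,\quad\tfrac12I-D_2,\quad B_1,\quad C_1$$
are positive, and that $K_1,K_2$ have positive row sums. Hence we have an M-system with strictly diagonally dominant $K_i$. Moreover,
$$X_1(x)\ge0\quad\text{for }x\ge0.01,\qquad X_1(0.01)\le\tfrac12B_1 .$$
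The operator $\mathcal A^{-1}$ preserves nonnegativity, so $X_2(x)\ge0$ for $x\ge0.01$.

If $m$ is a power of $4$, take for $O$ the normalized Sylvester–Hadamard matrix, which is rational. The coefficients use only $W_0$, $P$, $Q$ and $O$, and these can be computed in polynomial time.

*Step 5: the criterion.* If (12) holds, then $X(1)\ge0$ and $\mathcal R(X(1))\le0$. By Section 2, a nonnegative solution exists.

Suppose that (12) fails and that $\hat X\ge0$ is a solution. By (14), $\mathcal R_1(X(x))>0$ for every $x$. The map $X\mapsto2X_1+\mathcal R_1(X)$ preserves the order on nonnegative pairs, so $2\hat X_1\ge B_1$. Hence there is a largest $x\ge0.01$ with $X_1(x)\le\hat X_1$. Applying $\mathcal A^{-1}$ gives $X_2(x)\le\hat X_2$. Then
$$2\hat X_1=2\hat X_1+\mathcal R_1(\hat X)\ge2X_1(x)+\mathcal R_1(X(x))>2X_1(x)$$
in every entry. This contradicts the maximality of $x$. ∎

The problem PosSLP asks whether an integer, given by a sequence of additions, subtractions and multiplications starting from $1$, is positive. It is not known to lie in NP. A polynomial-time algorithm for it would also decide inequalities between sums of square roots in polynomial time [1].

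**Theorem 5** *Consider M-systems of two equations with $e_{12}=e_{21}=1$, $B_2=C_2=0$ and strictly diagonally dominant $K_1,K_2$.*

(i) *For rational data, deciding whether a nonnegative solution exists is PosSLP-hard under polynomial-time many-one reductions.*

(ii) *Let $m\ge19$. Suppose that, for the systems of order $m$, solvability is equivalent to a finite Boolean combination of sign conditions on real polynomials in the entries of the coefficients. Then one of these polynomials has degree at least $2^{\lfloor m/19\rfloor}$.*

**Proof.** (i) Let $g$ be the given integer. Append one subtraction, so that the computation is $g_0=1,g_1,\dots,g_r=1-g$. Define variables $y_{k,l}$ for $0\le l\le k\le r$ by $y_{0,0}=z_0=\mu$ and
$$y_{k,l}=\beta y_{k-1,l}\,y_{k-1,0}\quad(l<k),\qquad
y_{k,k}=\begin{cases}\beta y_{k-1,i}\,y_{k-1,j},&g_k=g_ig_j,\\ \beta(y_{k-1,i}\pm y_{k-1,j})\,y_{k-1,0},&g_k=g_i\pm g_j.\end{cases}$$
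This is a quadratic scheme of length $N=O(r^2)$ with $z_N=y_{r,r}$. By induction, $y_{k,l}=\sigma_kg_l$, where $\sigma_0=\mu$ and $\sigma_k=\beta\sigma_{k-1}^2>0$.

Apply Lemma 3 with $\lambda=1/12$ and with $m$ the least power of $4$ that is at least $19N$. The system is solvable if and only if $1-g\le0$, that is, $g>0$.

(ii) Apply Lemma 3 with $N=\lfloor m/19\rfloor$ and $q_j=z_{j-1}^2$. The resulting affine family is solvable exactly when
$$\psi(z_0,\lambda):=\lambda+\tfrac95\beta^{2^N-1}z_0^{2^N}-\tfrac1{12}\le0 .$$
The curve $\psi=0$ passes through the interior point $(0,\frac1{12})$ of the parameter rectangle.

Restrict the polynomials of the criterion to this family, and discard those that vanish identically. At each interior point of the curve one of the remaining polynomials must vanish, since otherwise the criterion would be constant near that point. Hence some nonzero polynomial $p(z_0,\lambda)$ among them vanishes at infinitely many points of the curve.

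Divide $p$ by $\psi$ as a polynomial in $\lambda$. The remainder is a polynomial in $z_0$ with infinitely many zeros, so $\psi$ divides $p$. Thus $\deg p\ge2^N$. Restriction to an affine family does not raise degrees, and the claim follows. ∎

The M-matrix property is decided by the signs of entries and principal minors, and Hurwitz stability by the signs of the Hurwitz determinants. So neither test can characterize solvability when it is applied to a matrix of order $2^{o(m)}$ whose entries are polynomials of degree $2^{o(m)}$ in the data. This excludes every matrix assembled from a bounded number of sums, products and Kronecker products of the coefficients.
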